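\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cone}{\mathcal{S}_{++}^d}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\etr}{\mathrm{etr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1: #2.}}

\title{A short proof of the Gaussian null limit for the two-sample test\\ based on Wishart kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

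\begin{document}
\maketitle

\begin{abstract}
Ouimet (2026) proved that the integrated squared difference of two Wishart kernel density estimators is asymptotically normal when the two samples have the same density and the bandwidth shrinks. We give a short, self-contained proof. Up to explicit factors, the square of the overlap of two Wishart kernels is the overlap at another bandwidth. This turns the limiting variance into the limit of a squared $L^2$ norm, which Jensen's inequality and Fatou's lemma identify without any local expansion. Normality then follows from Lindeberg's replacement argument, carried out in full. The proof needs only a bounded density and one negative moment of the determinant. It does not use the continuity of the density, the last integrability condition of the original theorem, or the convergence of the ratio of the sample sizes.
\end{abstract}

\section{Introduction}\label{sec:intro}

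Covariance matrices and diffusion tensors take their values in the cone $\cone$ of symmetric positive definite matrices, and two samples of such objects often have to be compared. For vector data, Anderson, Hall and Titterington \cite{AHT} based such a comparison on the $L^2$ distance between two kernel density estimators (KDEs). When the bandwidth shrinks, statistics of this kind are usually treated with the central limit theorems of Hall \cite{Hall} or de Jong \cite{deJong} for degenerate quadratic forms; see Fernandes and Monteiro \cite{FM} for asymmetric kernels on the line.

Ouimet \cite{Ouimet} carried the test over to $\cone$, using the Wishart KDE of Belzile et al.\ \cite{BGOR}. The main result of that paper, its Theorem~2, is a Gaussian null limit with explicit constants. Its proof, the only one we know of, has two long parts. The first finds the asymptotic moments of the overlap $\kappa_b$ of two Wishart kernels by Laplace's method. This involves expanding log-determinants, splitting the cone into four regions, estimating matrix beta integrals, and exhausting the cone by compact sets \cite[Lemma~5]{Ouimet}. The second checks de Jong's conditions by decomposing a fourth moment into five graph sums, one of which needs a further operator estimate \cite[Lemma~7]{Ouimet}.

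We replace both parts. The observation that replaces the first is an exact identity: up to explicit factors, $\kappa_b^2$ equals $\kappa_{b'}$ for a bandwidth $b'$ close to $b/2$. The second moment of $\kappa_b$ is therefore a multiple of the squared $L^2$ norm of a smoothed version of one fixed function, and smoothing preserves this norm in the limit. The identity is read off from the closed form of $\kappa_b$ in \cite[proof of Proposition~1]{Ouimet}. It is analogous to the fact, used by Chen \cite{Chen} for pointwise variances, that a squared gamma density is a multiple of another gamma density.

For the second part, we write the statistic as the squared norm of a sum of independent random functions and replace the summands by Gaussian ones. This requires only a crude third-moment bound, which the Cauchy--Schwarz inequality supplies. The method is Lindeberg's \cite{Lindeberg}; see also \cite{Rotar,Chatterjee}. The closest precedent is the work of Xu, Zhang and Wu \cite[Theorem~2.2 and Corollary~2.6]{XZW}. They approximate the squared norm of a high-dimensional sample mean by a weighted chi-square sum and deduce normality when no eigenvalue dominates. Related comparisons are given in \cite{WX,HLDG}, and Ebner et al.\ \cite{EEHOR} pass from a chi-square series to a Gaussian limit for the BHEP tests. We claim no novelty for this principle, and we prove the version that we need.

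We also keep from \cite{Ouimet} the feature map, the weights attached to the pooled sample, and the use of the kernel's total mass to bound centering terms and an operator norm. All of these are derived again below, so no result of \cite{Ouimet} and no limit theorem for quadratic forms is assumed.

Section~\ref{sec:def} fixes the notation and lists the classical facts used. Section~\ref{sec:main} states the results, and Section~\ref{sec:outlook} concludes. Appendix~\ref{app:proofs} contains the proofs, which rely on two lemmas proved in Appendix~\ref{app:lemmas}.

\section{Definitions and notation}\label{sec:def}

Let $d\geq1$, $q=(d+1)/2$ and $r=dq=d(d+1)/2$. For a matrix $S$, write $|S|$ for its determinant and $\etr(S)=e^{\tr(S)}$. The space $\mathcal{S}^d$ of symmetric matrices carries the measure $\rd S=\prod_{i\leq j}\rd S_{ij}$, and unmarked integrals are over $\cone$. The norm and inner product of $\HH=L^2(\cone,\rd S)$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. We write $u\ll v$ for $u=\OO(v)$, $u\sim v$ for $u/v\to1$, and $\rightsquigarrow$ for convergence in law.

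The multivariate gamma function is $\Gamma_d(s)=\pi^{d(d-1)/4}\prod_{k=1}^d\Gamma(s-(k-1)/2)$. It gives the normalizing constant of the inverse Wishart law \cite{Muirhead}:
\begin{equation}\label{eq:IW}
\int |S|^{-s-q}\,\etr(-S^{-1}C)\,\rd S=\Gamma_d(s)\,|C|^{-s},\qquad C\in\cone,\quad s>(d-1)/2.
\end{equation}
Stirling's formula, applied to each factor of $\Gamma_d$, yields for fixed $s$
\begin{equation}\label{eq:Stirling}
\Gamma_d(z+s)\sim 2^{d/2}\pi^{r/2}\,z^{d(z+s)-r/2}e^{-dz},\qquad z\to\infty.
\end{equation}

For $b>0$ and $X,S\in\cone$, put $a=1/(2b)$ and
\begin{equation}\label{eq:phi}
\phi_b(X)(S)=\frac{a^{da+r}\,|X|^a}{\Gamma_d(a+q)}\,|S|^{-a-q}\,\etr(-aS^{-1}X).
\end{equation}
As a function of $X$, this is the Wishart density with shape $\nu=1/b+d+1$ and scale $bS$. That law has mean $\nu bS$ and entrywise variances $\nu b^2(S_{ij}^2+S_{ii}S_{jj})$, so it converges weakly to the point mass at $S$ as $b\to0$. The smoothing operator and the overlap kernel are
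\[
(P_bg)(S)=\int\phi_b(X)(S)\,g(X)\,\rd X,\qquad
\kappa_b(X,Y)=\ip{\phi_b(X)}{\phi_b(Y)}.
\]

Given samples $\X^{(\ell)}_1,\dots,\X^{(\ell)}_{n_\ell}$, $\ell\in\{1,2\}$, let $n=n_1+n_2$ and $n_*=\min(n_1,n_2)$. The Wishart KDEs and the statistic of \cite{Ouimet}, with common bandwidth $b$, are
\[
\hat f^{(\ell)}=\frac1{n_\ell}\sum_{j=1}^{n_\ell}\phi_b(\X_j^{(\ell)}),\qquad
T(n_1,n_2)=\frac{n_1n_2}{n}\,\|\hat f^{(1)}-\hat f^{(2)}\|^2.
\]
We work under the null hypothesis $H_0$ that all $n$ observations are independent with the same density $f$. Let $\X,\X'$ be independent with density $f$, and set
\[
w(S)=|S|^{-q},\qquad V_{1,1}=\int fw,\qquad V_{1,2}=\int fw^2,\qquad V_{2,2}=\int f^2w.
\]
The constants in the limit theorem are
\[
A_d(b)=b^{-r}2^{-d/b-2r}\frac{\Gamma_d(1/b+q)}{\Gamma_d(1/(2b)+q)^2},\qquad
c_d=2^{-r-d/2}\pi^{-r/2},\qquad v_d=2^{1-r/2}c_d.
\]

Finally, let $\xi$ be a centered random element of $\HH$ with $\EE\|\xi\|^2<\infty$. Its covariance operator $g\mapsto\EE\{\ip{\xi}{g}\xi\}$ is self-adjoint, nonnegative and trace-class, so it has an orthonormal eigenbasis $(e_k)$ with eigenvalues $\lambda_k=\EE\ip{\xi}{e_k}^2$. Since $\EE\ip{\xi}{g}^2=\sum_k\lambda_k\ip{g}{e_k}^2$, an independent copy $\xi'$ of $\xi$ satisfies
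\begin{equation}\label{eq:traces}
\sum_k\lambda_k=\EE\|\xi\|^2,\qquad \sum_k\lambda_k^2=\EE\ip{\xi}{\xi'}^2.
\end{equation}
With $Z_1,Z_2,\dots$ independent standard normal variables, $\G=\sum_k\sqrt{\lambda_k}Z_ke_k$ is a centered Gaussian element with the same covariance as $\xi$. The series $\|\G\|^2=\sum_k\lambda_kZ_k^2$ converges almost surely and in $L^1$.

\section{Main results}\label{sec:main}

We start with the formulas for the kernel. Formula \eqref{eq:closed} is a rearrangement of the closed form in \cite{Ouimet}, and \eqref{eq:mass}--\eqref{eq:asymp} also appear there; see \cite{BGOR} as well for the total mass. The function $-\log\rho$ below is the S-divergence studied by Sra \cite{Sra}. The consequence that shortens the proof is \eqref{eq:square}.

\begin{proposition}\label{prop:kernel}
Let $\rho(X,Y)=|X|^{1/2}|Y|^{1/2}/|(X+Y)/2|$. For $b>0$ and $X,Y\in\cone$,
\begin{equation}\label{eq:closed}
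\kappa_b(X,Y)=A_d(b)\sqrt{w(X)w(Y)}\;\rho(X,Y)^{1/b+q}.
\end{equation}
In particular, $\kappa_b(X,X)=A_d(b)w(X)$ and
\begin{equation}\label{eq:square}
\kappa_b(X,Y)^2=\frac{A_d(b)^2}{A_d(b')}\sqrt{w(X)w(Y)}\;\kappa_{b'}(X,Y),\qquad b'=\frac{b}{2+qb}.
\end{equation}
If $(d-1)b<1$, then for every $X\in\cone$,
\begin{equation}\label{eq:mass}
\int\phi_b(X)(S)\,\rd S=M_b:=\frac{a^r\,\Gamma_d(a)}{\Gamma_d(a+q)}.
\end{equation}
As $b\to0$,
\begin{equation}\label{eq:asymp}
M_b\to1,\qquad A_d(b)\sim c_d\,b^{-r/2}.
\end{equation}
\end{proposition}

The next statement contains Theorem~2 of \cite{Ouimet}.

\begin{theorem}[Gaussian null limit for a shrinking bandwidth]\label{thm:main}
Suppose that $H_0$ holds, that $f$ is bounded, and that $V_{1,2}<\infty$. Then $V_{1,1}$ and $V_{2,2}$ are finite. If $b=b_n\to0$ and $n_*b_n^{r/2}\to\infty$, then
\[
b_n^{r/4}\{T(n_1,n_2)-A_d(b_n)V_{1,1}\}\rightsquigarrow\mathcal{N}(0,v_dV_{2,2}).
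\]
\end{theorem}

\begin{remark}
In \cite{Ouimet}, $n_1/n\to\varrho\in(0,1)$ and $nb_n^{r/2}\to\infty$, which together imply $n_*b_n^{r/2}\to\infty$. That paper makes both of our assumptions on $f$. It also requires that $f$ be continuous and that $\int f^2w^3<\infty$. The last condition does not follow from ours: for $d=1$, it fails for the uniform density on $\bigcup_{k\geq1}[2^{-k},2^{-k}+8^{-k}]$, although $V_{1,2}<\infty$.
\end{remark}

\begin{remark}
The variance constant is defined in \cite{Ouimet} as $2c_d^2I_d$, where $I_d=\int_{\mathcal{S}^d}e^{-\tr(U^2)/4}\,\rd U$. Because $\tr(U^2)=\sum_iU_{ii}^2+2\sum_{i<j}U_{ij}^2$, we have
\[
I_d=(2\sqrt\pi)^d(\sqrt{2\pi})^{d(d-1)/2}=2^{-r/2}/c_d.
\]
Hence $2c_d^2I_d=v_d=2^{-(3r+d-2)/2}\pi^{-r/2}$, and the two statements have the same constants.
\end{remark}

For completeness, we include the companion result \cite[Theorem~3]{Ouimet}, whose proof is a standard truncation. By \eqref{eq:closed}, $\kappa_b$ is continuous, hence so is $\phi_b:\cone\to\HH$, and $\EE\|\phi_b(\X)\|^2=A_d(b)V_{1,1}$. When $V_{1,1}<\infty$, the element $\phi_b(\X)$ is thus square-integrable, with mean $\mu_b=P_bf$ by Fubini's theorem. In Theorem~\ref{thm:fixed} and Appendix~\ref{app:proofs}, the objects $\lambda_k$, $e_k$ and $\G$ of Section~\ref{sec:def} are those of $\xi=\phi_b(\X)-\mu_b$. They depend on $b$.

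\begin{theorem}[Chi-square null limit for a fixed bandwidth]\label{thm:fixed}
Suppose that $H_0$ holds and that $V_{1,1}<\infty$. If $b>0$ is fixed and $n_*\to\infty$, then $T(n_1,n_2)\rightsquigarrow\|\G\|^2=\sum_k\lambda_kZ_k^2$.
\end{theorem}

\section{Conclusion and outlook}\label{sec:outlook}

In both bandwidth regimes, the statistic is compared with the same series $\sum_k\lambda_kZ_k^2$. As $b\to0$, its weights stay bounded while the sum of their squares diverges, which explains the Gaussian limit. The identity \eqref{eq:square} gives the exact rate of divergence. Apart from that identity, the proof uses only the positivity of the smoothing kernel, its integrals in each variable, its concentration, and the values $\kappa_b(X,X)$. It may therefore adapt to other asymmetric kernels. Unequal and data-driven bandwidths are not treated here.

\appendix

\section{Proofs}\label{app:proofs}

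\subsection{Proof of Proposition~\ref{prop:kernel}}

Multiply two copies of \eqref{eq:phi} and apply \eqref{eq:IW} with $s=2a+q$ and $C=a(X+Y)$. This gives
\[
\kappa_b(X,Y)=\frac{a^r\,\Gamma_d(2a+q)}{2^{2da+r}\,\Gamma_d(a+q)^2}\cdot\frac{|X|^a|Y|^a}{|(X+Y)/2|^{2a+q}}.
\]
The first factor is $A_d(b)$, so this is \eqref{eq:closed}. Squaring yields \eqref{eq:square}, because $1/b'+q=2(1/b+q)$. Formula \eqref{eq:mass} is \eqref{eq:IW} with $s=a$ and $C=aX$. Finally, \eqref{eq:Stirling} gives $M_b\to1$ and $A_d(b)\sim2^{-d/2}\{a/(2\pi)\}^{r/2}=c_db^{-r/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Note first that $V_{1,1}\leq V_{1,2}^{1/2}$ and $V_{2,2}\leq\|f\|_\infty V_{1,1}$. Take $b$ small enough that \eqref{eq:mass} holds with $M_b\leq2$, and put $L=2\|f\|_\infty$.

\step{1}{centering}
List the pooled observations as $\X_1,\dots,\X_n$, starting with the first sample, and let $\xi_j=\phi_b(\X_j)-\mu_b$. Put $\alpha_j=\sqrt{n_2/(nn_1)}$ for $j\leq n_1$ and $\alpha_j=-\sqrt{n_1/(nn_2)}$ for $j>n_1$. These weights sum to zero, so $\mu_b$ cancels and
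\begin{equation}\label{eq:T}
T(n_1,n_2)=\Big\|\sum_{j=1}^n\alpha_j\xi_j\Big\|^2,\qquad \sum_{j=1}^n\alpha_j^2=1,\qquad \max_j|\alpha_j|\leq n_*^{-1/2}.
\end{equation}
Since $0\leq\mu_b=P_bf\leq\|f\|_\infty$, formula \eqref{eq:mass} gives
\begin{equation}\label{eq:m}
m_b(X):=\EE\,\kappa_b(X,\X')=\ip{\phi_b(X)}{\mu_b}\in[0,L],\qquad \|\mu_b\|^2=\EE\,m_b(\X)\in[0,L].
\end{equation}
Centering therefore changes the overlap by a bounded amount: for all $X,Y\in\cone$,
\begin{equation}\label{eq:center}
\big|\ip{\phi_b(X)-\mu_b}{\phi_b(Y)-\mu_b}-\kappa_b(X,Y)\big|=\big|m_b(X)+m_b(Y)-\|\mu_b\|^2\big|\leq2L.
\end{equation}

\step{2}{the eigenvalues}
We show that, as $b\to0$,
\begin{equation}\label{eq:spectrum}
\sum_k\lambda_k=A_d(b)V_{1,1}+\OO(1),\qquad \sup_k\lambda_k\leq L,\qquad b^{r/2}\sum_k\lambda_k^2\to\frac{v_dV_{2,2}}2.
\end{equation}
The first claim holds because $\EE\|\xi\|^2=A_d(b)V_{1,1}-\|\mu_b\|^2$. For the second, apply the Cauchy--Schwarz inequality to the measure $\phi_b(\X)(S)\,\rd S$, whose mass is $M_b$:
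\[
\lambda_k\leq\EE\ip{\phi_b(\X)}{e_k}^2\leq M_b\int\mu_b(S)\,e_k(S)^2\,\rd S\leq L.
\]
For the third, let $g=f\sqrt w$, so that $\|g\|^2=V_{2,2}$. By \eqref{eq:square} and Tonelli's theorem,
\[
\EE\,\kappa_b(\X,\X')^2=\frac{A_d(b)^2}{A_d(b')}\iint g(X)g(Y)\,\kappa_{b'}(X,Y)\,\rd X\,\rd Y=\frac{A_d(b)^2}{A_d(b')}\,\|P_{b'}g\|^2.
\]
As $b'\sim b/2$, \eqref{eq:asymp} gives $A_d(b)^2/A_d(b')\sim c_d(2b)^{-r/2}=b^{-r/2}v_d/2$. Lemma~\ref{lem:smooth} gives $\|P_{b'}g\|^2\to V_{2,2}$. By \eqref{eq:traces}, \eqref{eq:center} and Minkowski's inequality, $(\sum_k\lambda_k^2)^{1/2}$ differs from $\{\EE\,\kappa_b(\X,\X')^2\}^{1/2}$ by at most $2L$. The third claim follows.

\step{3}{passing to Gaussian summands}
The Cauchy--Schwarz inequality in $\HH$ gives
\[
\kappa_b(X,Y)^2\leq A_d(b)^2w(X)w(Y)\leq\tfrac12A_d(b)^2\{w(X)^2+w(Y)^2\}.
\]
Multiply by $\kappa_b(X,Y)\geq0$, take expectations, and use symmetry and \eqref{eq:m} to get
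\[
\EE\,\kappa_b(\X,\X')^3\leq A_d(b)^2\,\EE\{w(\X)^2m_b(\X)\}\leq LA_d(b)^2V_{1,2}.
\]
Also, $\EE\,\kappa_b(\X,\X)^2=A_d(b)^2V_{1,2}$. Hence $\EE|\ip{\xi}{\xi'}|^3\ll b^{-r}$ and $\EE\|\xi\|^4\ll b^{-r}$, by \eqref{eq:center} and \eqref{eq:asymp}. Fix $t\in\mathbb{R}$. Lemma~\ref{lem:swap}, applied to \eqref{eq:T} with $s=tb^{r/4}$, yields
\begin{equation}\label{eq:compare}
\Big|\EE\,e^{\ii tb^{r/4}T(n_1,n_2)}-\EE\,e^{\ii tb^{r/4}\|\G\|^2}\Big|\ll n_*^{-1/2}\big(b^{r/4}b^{-r/2}+b^{3r/4}b^{-r}\big)=2(n_*b^{r/2})^{-1/2}\to0.
\end{equation}

\step{4}{the limit of the chi-square series}
As $u\to0$,
\[
\EE\,e^{\ii u(Z_1^2-1)}=e^{-\ii u}(1-2\ii u)^{-1/2}=\exp\{-u^2+\OO(|u|^3)\}.
\]
Take $u=tb^{r/4}\lambda_k$, which is $\OO(b^{r/4})$ uniformly in $k$, and multiply over $k$. By \eqref{eq:spectrum},
\[
\EE\exp\Big\{\ii tb^{r/4}\Big(\|\G\|^2-\sum_k\lambda_k\Big)\Big\}=\exp\Big[-t^2\{1+\OO(b^{r/4})\}\,b^{r/2}\sum_k\lambda_k^2\Big]\to e^{-t^2v_dV_{2,2}/2}.
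\]
On the left, \eqref{eq:compare} lets us replace $\|\G\|^2$ by $T(n_1,n_2)$ without changing the limit. The first claim in \eqref{eq:spectrum} lets us replace $\sum_k\lambda_k$ by $A_d(b)V_{1,1}$. L\'evy's continuity theorem finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

The representation \eqref{eq:T} needs only $V_{1,1}<\infty$. Let $\Delta=\sum_j\alpha_j\xi_j$, whose coordinates $\ip{\Delta}{e_k}$ are uncorrelated with variances $\lambda_k$. The law of $\xi$ is fixed and $\max_j|\alpha_j|\to0$, so Lindeberg's central limit theorem in $\mathbb{R}^m$ gives $\sum_{k\leq m}\ip{\Delta}{e_k}^2\rightsquigarrow\sum_{k\leq m}\lambda_kZ_k^2$ for every $m$. On each side, the omitted terms have total expectation $\sum_{k>m}\lambda_k$. Thus
\[
\limsup_{n_*\to\infty}\big|\EE\,e^{\ii t\|\Delta\|^2}-\EE\,e^{\ii t\|\G\|^2}\big|\leq2|t|\sum_{k>m}\lambda_k,
\]
and the right side tends to zero as $m\to\infty$. \qed

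\section{Technical lemmas}\label{app:lemmas}

The first lemma says that Wishart smoothing preserves the $L^2$ norm in the limit.

\begin{lemma}\label{lem:smooth}
For every $g\in\HH$, $\|P_bg\|\to\|g\|$ as $b\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Jensen's inequality and \eqref{eq:mass} give $\|P_bg\|^2\leq\int P_b(g^2)=M_b\|g\|^2$, so $\limsup\|P_bg\|\leq\|g\|$ for every $g\in\HH$. If $g_0$ is continuous with compact support in $\cone$, then $P_bg_0\to g_0$ pointwise, by the weak convergence noted after \eqref{eq:phi}. Fatou's lemma for $g_0$ and the upper bound for $g-g_0$ now give $\liminf\|P_bg\|\geq\|g_0\|-\|g-g_0\|$. Such functions $g_0$ are dense in $\HH$, so we may let $g_0\to g$.
\end{proof}

The second lemma is Lindeberg's replacement argument for a squared norm; compare \cite{XZW,WX,HLDG}.

\begin{lemma}\label{lem:swap}
Let $\xi,\xi',\xi_1,\dots,\xi_n$ be independent, identically distributed, centered elements of $\HH$ with $\EE\|\xi\|^4<\infty$. Let $\G$ be centered Gaussian with the same covariance. If $\sum_j\alpha_j^2=1$ and $\delta=\max_j|\alpha_j|$, then for every real $s$,
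\[
\Big|\EE\,e^{\ii s\|\sum_j\alpha_j\xi_j\|^2}-\EE\,e^{\ii s\|\G\|^2}\Big|\leq\delta\Big\{3|s|\,(\EE\|\xi\|^4)^{1/2}+32|s|^3\,\EE|\ip{\xi}{\xi'}|^3\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Let $\G_1,\dots,\G_n$ be copies of $\G$, independent of each other and of the $\xi_j$. Then $\sum_j\alpha_j\G_j$ has the law of $\G$. For $x_1,\dots,x_n\in\HH$, write
\[
\Big\|\sum_j\alpha_jx_j\Big\|^2=D+U,\qquad D=\sum_j\alpha_j^2\|x_j\|^2,\qquad U=\sum_{j\neq k}\alpha_j\alpha_k\ip{x_j}{x_k}.
\]
For either input, $(\xi_j)$ or $(\G_j)$, the term $D$ has mean $\tau=\EE\|\xi\|^2$ and variance at most $2\delta^2\,\EE\|\xi\|^4$. Indeed, $\sum_j\alpha_j^4\leq\delta^2$ and $\Var\|\G\|^2=2\sum_k\lambda_k^2\leq2\tau^2\leq2\,\EE\|\xi\|^4$. Replacing $D$ by $\tau$ in both characteristic functions thus costs at most $3\delta|s|(\EE\|\xi\|^4)^{1/2}$ in total.

To treat $U$, we need two third-moment bounds. First, for fixed $x\in\HH$, the variable $\ip{\G}{x}$ is normal with variance $\EE\ip{\xi}{x}^2$, so
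\begin{equation}\label{eq:gauss3}
\EE|\ip{\G}{x}|^3=\sqrt{8/\pi}\,\{\EE\ip{\xi}{x}^2\}^{3/2}\leq2\,\EE|\ip{\xi}{x}|^3.
\end{equation}
Second, independent centered real variables $Y_k$ with $\EE|Y_k|^3\leq y^3$ satisfy the Marcinkiewicz--Zygmund type bound
\begin{equation}\label{eq:MZ}
\EE\Big|\sum_k\alpha_kY_k\Big|^3\leq4y^3.
\end{equation}
To see this, use the Taylor bound $|u+v|^3\leq|u|^3+3u|u|v+3|u|v^2+|v|^3$ with $u=\sum_{l<k}\alpha_lY_l$ and $v=\alpha_kY_k$. The term linear in $v$ has mean zero, and $\EE|u|\leq(\EE u^2)^{1/2}\leq y$. The $k$th summand therefore increases the third absolute moment by at most $4\alpha_k^2y^3$, which proves \eqref{eq:MZ}.

Now replace $\xi_j$ by $\G_j$ in $U$, for $j=1,\dots,n$ in turn. At stage $j$, as a function of its $j$th argument $x$,
\[
U=U_j+2\alpha_j\ip{x}{R_j},\qquad R_j=\sum_{k<j}\alpha_k\G_k+\sum_{k>j}\alpha_k\xi_k,
\]
where $(U_j,R_j)$ is independent of $(\xi_j,\G_j)$. Given $(U_j,R_j)$, the variables $\ip{\xi_j}{R_j}$ and $\ip{\G_j}{R_j}$ have the same mean and variance. Since $|e^{\ii u}-1-\ii u+u^2/2|\leq|u|^3/6$, stage $j$ changes $\EE\,e^{\ii sU}$ by at most
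\[
\tfrac43|s\alpha_j|^3\big\{\EE|\ip{\xi_j}{R_j}|^3+\EE|\ip{\G_j}{R_j}|^3\big\}\leq4|s\alpha_j|^3\,\EE|\ip{\xi_j}{R_j}|^3\leq32|s\alpha_j|^3\,\EE|\ip{\xi}{\xi'}|^3.
\]
The first inequality is \eqref{eq:gauss3}, applied conditionally on $R_j$. The second is \eqref{eq:MZ}, applied conditionally on $\xi_j=x$ with $Y_j=0$ and $y^3=2\,\EE|\ip{x}{\xi'}|^3$; this choice of $y$ is allowed by \eqref{eq:gauss3}. Summing over $j$ and using $\sum_j|\alpha_j|^3\leq\delta$ proves the lemma.
\end{proof}

\end{document}
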